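# Exact limits of the option value formula for dynamic pricing competition with correlated demand

Claude

*Autonomous unpublished manuscript*

## Abstract

Each of $N$ sellers holds one unit of a perishable good. For $T$ periods they post prices, up to the buyers' common reservation price, before a random number of buyers arrives. For independent and identically distributed demand, Fadavi (2022) finds that each seller earns her option value $V$, the profit she can guarantee by waiting at the reservation price. We determine how far this formula can fail when demand is an arbitrary exogenous, publicly observed process.

The formula holds in every subgame perfect equilibrium if $N\le 2$ or $T=1$. Otherwise no seller earns more than $(1+(N-2)N^{T-2})V$, and this factor is best possible for every $N\ge3$ and $T\ge2$. For two undiscounted periods we find all attainable pairs of option value and average profit. Finally, for $N\ge3$ and discount factor above $1/N$, we construct markets in which arbitrarily weak Markov dependence raises the best equilibrium profit from a negligible share of the cartel profit to almost all of it.

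## 1 Introduction

Hotels and airlines sell fixed capacities before a deadline, and today's bookings tell them something about tomorrow's. A busy day may announce a busy season, or it may mean that the customers have come early. Models with independent demand leave out both possibilities.

One such model is studied by Fadavi [6], following Sun [12]. Every seller has one unit, and competition pushes her profit down to her option value. This value makes sense for any demand process, so one may ask whether the conclusion holds, at least approximately, without independence.

We show that it can fail badly once there are three sellers, and we find the exact worst case. The cause is the rationing of a tie. If $n$ sellers post the same price and $i<n$ buyers come, each sells with probability $i/n$. When high demand today is bad news about tomorrow, a tied seller tends to sell when her unit is about to lose its value, and to keep it otherwise. Undercutting gives up this advantage. A high common price can therefore be an equilibrium without any punishment. The threat of losing the resulting rent then supports higher profits in earlier periods.

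Section 2 reviews earlier work. Section 3 gives the model and the results, and Section 4 proves them. Section 5 contains numerical examples, and Section 6 concludes.

## 2 Related Literature

We discuss one-period models first and dynamic models second.

### 2.1 Static Models

Baye, Kovenock and de Vries [2] show that a symmetric pricing game can have a continuum of asymmetric mixed equilibria. A bound on all equilibria must therefore go beyond the symmetric one. Like that literature, we argue from the highest and lowest prices in the supports.

Profitable ties are known in other settings. Dastidar [4] obtains an interval of common prices when costs are convex and firms must serve all their demand. Closer to our mechanism are the common-value auctions of Atakan and Ekmekci [1] and of Lauermann and Speit [9]. There, privately informed bidders pool on a bid because of what winning reveals. Our sellers have no private information, and the value of an unsold unit comes from later competition.

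### 2.2 Dynamic Models

Dudey [7] and Martínez-de-Albéniz and Talluri [10] solve finite-horizon games with fixed capacities in which buyers come one at a time. Deneckere and Peck [5] allow learning about demand in a perfectly competitive market. Sun [12] treats finitely many unit sellers, random batches of buyers and an infinite horizon.

The closest work is Fadavi [6], which treats the finite horizon with identically distributed, independent demand. For general demand it gives a unique equilibrium in duopoly and a unique symmetric equilibrium in oligopoly. Both pay the option value.

We use two further ideas from elsewhere. Benoit and Krishna [3] showed that multiple equilibria near the end of a finite game can support cooperation earlier. Our lowest-profit equilibrium is built with the ironing procedure of Myerson [11].

Our main contributions are Propositions 3.5–3.7. The upper bounds there cover all equilibria, including mixed, asymmetric and history-dependent ones. We know of no earlier bounds of this kind for the model.

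## 3 Methodology

Throughout, *equilibrium* means subgame perfect Nash equilibrium in behavior strategies. We first describe the market and two one-period tools. We then treat four settings in turn.

### 3.1 The Model and Notation

There are $N$ sellers with one unit each, $T$ periods, and a discount factor $\delta\in(0,1]$. The reservation price is normalized to $1$. In period $t$ the remaining sellers simultaneously post prices in $[0,1]$. Then $D_t$ buyers arrive and buy the cheapest units, one each, with ties broken uniformly at random. Unserved buyers leave, and units left after period $T$ are worthless.

Past prices, sales and demands are public. The vector $(D_1,\dots,D_T)$ has an arbitrary, commonly known law and is unaffected by prices. Only demand histories of positive probability are considered.

At a history with $n$ remaining sellers we use the following notation.

- $V$: the option value $E[\delta^{\tau-1}]$. Here $\tau$ counts the periods, including the current one, until $n$ more buyers have arrived. The term is zero if this does not happen by the deadline.
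- $a_i$: the conditional probability that current demand equals $i$, for $0\le i<n$. We write $a_n$ for the probability that it is at least $n$.
- $c_i$: for $i<n$, $\delta$ times the next period's option value after demand $i$, when $n-i$ sellers remain. It is zero in the last period. We put $c_n=1$.

As in [6],
$$V=\sum_{i=0}^n a_ic_i .$$
A seller's *excess* is her expected discounted profit minus $V$.

**Proposition 3.1.** *For every demand law, each seller earns at least $V$ in every equilibrium. There is a symmetric equilibrium, independent of past prices, that pays each seller exactly the option value at every history.*

We call this the *competitive equilibrium*. The next lemma limits how much one period can magnify future profits.

**Lemma 3.2.** *Fix an equilibrium and a history with $n\ge2$ sellers. Let $b_0\ge0$ and $0\le b_1\le\dots\le b_n=1$. Suppose that after each possible demand $i<n$, whatever prices were posted, the discounted continuation profit of every remaining seller lies in $[b_i,d_i]$. Then no seller earns more than*
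$$\sum_{i=0}^n a_ib_i+n\sum_{i=0}^{n-1}a_i(d_i-b_i).$$

All our examples are built from the following step.

**Lemma 3.3.** *Suppose $n\ge2$ and $a_n=0$. Let every seller post $p\in[0,1]$. If all do so and no buyer comes, continue with an equilibrium that gives each seller excess $e'$. In every other case continue with the competitive equilibrium. Each seller's excess is then*
$$e=\delta a_0e'+\sum_{i=1}^{n-1}a_i\frac in\,(p-c_i). \tag{1}$$
*The profile is an equilibrium if $e\ge0$ and*
$$\sum_{i=1}^{n-1}a_i\Big(1-\frac in\Big)(p-c_i)\le\delta a_0e'. \tag{2}$$

#### 3.1.1 Competition with Monotone Option Values

The formula of [6] survives as long as a larger sale today is never worse news for those who remain.

**Proposition 3.4.** *Suppose that, at every history, $c_i$ is nondecreasing over those $i\in\{1,\dots,n-1\}$ with $a_i>0$. Then every seller earns $V$ in every equilibrium. The condition holds if $N\le2$, if $T=1$, or if, given any past, the vector of future demands is stochastically nondecreasing in current demand.*

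The last case includes independent demands.

#### 3.1.2 Oligopoly Competition with Two Periods

Define
$$f(v)=\frac{(N-1)v}{1+(N-2)v},\qquad 0\le v\le 1 .$$

**Proposition 3.5.** *Let $N\ge3$ and $T=2$.*

1. *For every demand law and every equilibrium, no seller earns more than $(N-1)V$, and the sellers' average profit lies in $[V,f(V)]$.*
2. *Let $\delta=1$, $v\in[0,1]$ and $\pi\in[v,f(v)]$. Some demand law has $V=v$ and an equilibrium in which every seller earns $\pi$. This equilibrium is symmetric, pure and independent of past prices.*

The demand law in part 2 is
$$(D_1,D_2)=\begin{cases}(1,\;N-1)&\text{with probability }v,\\ (N-1,\;0)&\text{with probability }1-v.\end{cases} \tag{3}$$

Maximizing $f(v)-v$ shows that the largest average excess in two undiscounted periods is exactly
$$\frac{\sqrt{N-1}-1}{\sqrt{N-1}+1}.$$
It is attained at $v=1/(1+\sqrt{N-1})$, where $f(v)=1-v$. As $N$ grows in this example, the option value tends to zero while each seller's profit tends to the reservation price.

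#### 3.1.3 Oligopoly Competition with a General Horizon

Put $R(N,T)=1$ if $N\le2$ or $T=1$, and otherwise
$$R(N,T)=1+(N-2)N^{T-2}.$$

**Proposition 3.6.** *Fix $N$, $T$ and $\delta\in(0,1]$. For every demand law and every equilibrium, each seller earns at most $R(N,T)\,V$. For every $r<R(N,T)$, some demand law with $V>0$ has a symmetric equilibrium in which every seller earns more than $rV$.*

Thus the worst-case ratio does not depend on the discount factor. With three or more sellers it grows exponentially in the horizon.

#### 3.1.4 Oligopoly Competition with Nearly Independent Demand

The dependence in (3) is strong. With a long horizon, very weak dependence can suffice. Let $M$ be the *cartel profit*, the sellers' total expected discounted profit when all of them always post $1$. No strategy profile yields more.

**Proposition 3.7.** *Let $N\ge3$, $\delta\in(1/N,1]$ and $\varepsilon\in(0,1)$. There are a horizon $T$, a distribution $q$ on $\{0,1,N-1\}$, and a time-homogeneous Markov chain on this set with initial law $q$, such that:*

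1. *Every transition probability into a state $i$ lies between $(1-\varepsilon)q_i$ and $(1+\varepsilon)q_i$.*
2. *If demands are independent with law $q$, total profit in every equilibrium is at most $\varepsilon$ times the cartel profit.*
3. *If demands follow the chain, total profit in some symmetric equilibrium is at least $1-\varepsilon$ times the cartel profit.*

Both $q$ and $T$ depend on $\varepsilon$. The proposition rules out any robustness guarantee that is uniform over markets.

## 4 Appendix

We begin with facts used in several proofs. Fix an equilibrium and a history with $n\ge2$ sellers, and write $D$ for current demand truncated at $n$. Let $F_j$ be seller $j$'s price distribution and $\pi_j$ her profit. No price earns her more than $\pi_j$, and $F_j$-almost every price earns exactly $\pi_j$. Hence every atom earns $\pi_j$, and every point of her support is a limit of prices that do.

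Ties can be broken by independent uniform numbers. Given a seller's price $p$ and her number $u$, her rivals are ahead of her independently. Rival $k$ is ahead with probability
$$F_k(p-)+u\,[F_k(p)-F_k(p-)]. \tag{4}$$

Let $h$ be the highest point of all the supports, and let $m$ be the number of sellers with an atom at $h$.

**(H1)** If $m\le1$, some seller earns her equilibrium profit along prices tending to $h$ at which her chance of selling when $D<n$ tends to zero. If $m=1$, take the seller with the atom. If $m=0$, take any seller with $h$ in her support.

**(H2)** Let $m\ge2$ and fix a seller with an atom at $h$. Let $\sigma$ be her chance of selling at $h$, given $D$ and her rivals' prices. If $D=n$, then $\sigma=1$. If $D<n$ and $r\le m$ sellers, including her, post $h$, then $\sigma=(D-n+r)^+/r$. In that case
$$\sigma=0\qquad\text{or}\qquad 1/m\le\sigma\le1-1/m .$$
If $h>0$, then in the limit of prices increasing to $h$ she sells exactly when $\sigma>0$.

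### A.1 Proof of Proposition 3.1

A seller who always posts $1$ sells no later than the arrival of the $n$-th buyer. This guarantees $V$.

We construct the equilibrium backward, so assume that the discounted continuation profits are the $c_i$. If $a_0=1$, any common price will do. Otherwise define
$$S(x)=\sum_{i=1}^na_i\Pr(\mathrm{Bin}(n-1,x)<i),\qquad Q(x)=\sum_{i=1}^na_ic_i\Pr(\mathrm{Bin}(n-1,x)<i).$$
If each rival is ahead independently with probability $x$, price $p$ has excess $pS(x)-Q(x)$. We have $S>0$ on $[0,1)$. The rational function $G=Q/S$ takes values in $[0,1]$ there, so it extends continuously to $x=1$. In [6] the equilibrium distribution is $G^{-1}$. Here $G$ need not be monotone, so we iron it.

Regard $\int_0^xQ$ as a function of $y=\int_0^xS$. It is continuously differentiable with slope in $[0,1]$, and so is its greatest convex minorant. Let $P(x)$ be the slope of the minorant at $y(x)$. Then $P:[0,1]\to[0,1]$ is continuous and nondecreasing. The gap
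$$\Psi(x)=\int_0^x(Q-PS)$$
is nonnegative and vanishes at $0$ and $1$, and $P$ is locally constant where $\Psi>0$.

Let each seller post $P(X)$, with her own independent uniform $X$. For $p$ in the range of $P$, the set $\{P=p\}$ is an interval $[x_1,x_2]$, and $\Psi$ vanishes at both ends. By (4), the excess at $p$ is the average of $-\Psi'$ over this interval. It is zero if $x_1<x_2$. It is also zero if $x_1=x_2\in(0,1)$, since $\Psi$ has an interior minimum there.

The remaining prices have total probability zero, and each is almost surely first or almost surely last. A first price $p\le P(0)$ has excess at most $-\Psi'(0)\le0$. A last price has excess $a_n(p-1)\le0$. So the profile is an equilibrium with zero excess. ∎

### A.2 Proof of Lemma 3.2

Put $U=\sum_{i=0}^n a_ib_i$ and $B=\sum_{i<n}a_i(d_i-b_i)$. Suppose a price $p$ sells with probability $z_i$ when $D=i$. Its profit is $U+\Phi(p,z)$ plus a term in $[0,B]$, where
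$$\Phi(p,z)=\sum_{i=1}^na_i(p-b_i)z_i .$$
Write $g_j=\pi_j-U$. Posting $1$ shows that $g_j\ge0$.

*Step 1: a comparison.* Let $z$ be the sale probabilities when rivals are ahead independently with probabilities $x_k$. Let $z'$ correspond to probabilities $x'_k\ge x_k$. We claim that $z'_i/z_i$ lies in $[0,1]$ and is nondecreasing in $i$, with the convention $0/0=0$.

Since ratios multiply, it suffices to raise one probability, from $x$ to $x'$. Let $J_i$ be the probability that fewer than $i$ of the other rivals are ahead. Then $z_i=(1-x)J_i+xJ_{i-1}$, so $z'_i\le z_i$, and
$$z'_{i+1}z_i-z'_iz_{i+1}=(x'-x)(J_i^2-J_{i-1}J_{i+1})\ge0 .$$
The inequality holds because $J$ is a convolution of Bernoulli laws with a step sequence, and convolution preserves log-concavity [8]. This proves the claim. It persists when $z'$ is an average of such vectors.

Let $\lambda$ be the ratio at the largest $i\ge1$ with $b_i<p$, or zero if there is no such index. This index is below $n$. The ratio is at most $\lambda$ where $p-b_i>0$, and at least $\lambda$ elsewhere. Therefore
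$$\Phi(p,z')\le\lambda\,\Phi(p,z). \tag{5}$$

*Step 2: $g_k\le g_j+B$ for all $j\ne k$.* Let $\ell$ be the lowest point of $k$'s support. Define $z$ by letting each seller $r\notin\{j,k\}$ be ahead with probability $F_r(\ell-)$, and the one remaining rival with probability zero. Apply (4) and (5) to optimal prices of $k$ tending to $\ell$. This gives
$$g_k\le\max\{0,\Phi(\ell,z)\}+B .$$
If $\ell>0$, prices increasing to $\ell$ show that $g_j\ge\Phi(\ell,z)$. If $\ell=0$, then $\Phi(\ell,z)\le0$. In both cases $g_k\le g_j+B$.

*Step 3: the highest price.* If $m\le1$, the seller $j$ in (H1) has $g_j\le a_n(h-1)+B\le B$. By Step 2, every seller has $g_k\le2B\le nB$.

If $m\ge2$, let $j$ have an atom at $h$. Let $z'$ be her sale probabilities at $h$, and let $z$ be those when she wins all ties. As in Step 2, $\Phi(h,z)\le g_j$. By (H2), the number $\lambda$ in (5) is at most $1-1/m$. Hence
$$g_j\le(1-1/m)g_j+B,$$
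so $g_j\le mB$. If $m=n$, this covers every seller. Otherwise Step 2 bounds the others by $(m+1)B\le nB$. ∎

### A.3 Proof of Lemma 3.3

A conforming seller sells with probability $i/n$ when demand is $i$, which gives (1). A higher price never sells in this period and has excess zero. A lower price sells whenever a buyer comes and has excess at most $\sum_{i=1}^{n-1}a_i(p-c_i)$. By (1) and (2), this is at most $e$. Every continuation is an equilibrium by construction. ∎

### A.4 Proof of Proposition 3.4

A lone seller earns exactly $V$. For $n\ge2$ use backward induction, so that the discounted continuation profits equal the $c_i$. Apply Lemma 3.2 with $b_i=d_i=c_i$, filling in the indices with $a_i=0$ so as to preserve monotonicity. The resulting upper bound is $V$, and Proposition 3.1 gives equality.

If $N\le2$, there is at most one index to compare. If $T=1$, then $c_i=0$ for all $i<n$. In the last case, the option value increases both when fewer sellers remain and when future demands are larger. ∎

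### A.5 Proof of Proposition 3.5

**Part 2.** Under (3), take $a_1=v$, $c_1=1$, $a_{N-1}=1-v$ and $c_{N-1}=0$. In the last period all remaining sellers can post $1$. Condition (2) reads $p\le f(v)$. The excess (1) is continuous in $p$, is nonpositive at $p=0$, and equals $f(v)-v$ at $p=f(v)$. So some $p\in[0,f(v)]$ gives excess $\pi-v$, and Lemma 3.3 applies.

**Part 1.** The lower bound is Proposition 3.1. By Proposition 3.4, the discounted continuation profits are the $c_i$. The case $a_0=1$ is trivial.

Otherwise each profit is $a_0c_0$ plus $1-a_0$ times the profit conditional on $D\ge1$, and $V$ decomposes in the same way. Since $f$ is concave and $f(c_0)\ge c_0$, it suffices to treat $a_0=0$.

Write $v=V$ and $\gamma=v(1-v)$, and let $e_j\ge0$ be the excess of seller $j$. We must show that
$$\max_je_j\le(N-2)v,\qquad \sum_je_j\le\frac{N(N-2)\gamma}{1+(N-2)v}. \tag{6}$$

Introduce $Y\in\{0,1\}$ with $\Pr(Y=1\mid D)=c_D$, such that $(D,Y)$ is independent of the prices and the tie-breaking numbers. Then $\Pr(Y=1)=v$, and the excess at price $p$ is
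$$p\Pr(\text{sale},Y=0)-(1-p)\Pr(\text{sale},Y=1). \tag{7}$$

*Step 1: comparing two sellers.* We claim that for $j\neq k$,
$$e_k\le(1-v)(v+e_j). \tag{8}$$
Let $\ell$ be the lowest point of $k$'s support. Let $\mathcal E$ be the event that fewer than $D$ sellers outside $\{j,k\}$ price strictly below $\ell$. By (7),
$$e_k\le\ell\Pr(\mathcal E,Y=0)\le\ell(1-v).$$
This settles the case $\ell=0$. If $\ell>0$, prices increasing to $\ell$ give
$$e_j\ge\ell\Pr(\mathcal E,Y=0)-(1-\ell)v,$$
so $e_k\le e_j+(1-\ell)v$. Average the bounds $\ell(1-v)$ and $e_j+(1-\ell)v$ with weights $v$ and $1-v$ to get (8).

*Step 2: the case $m\ge2$.* Let $j$ have an atom at $h$. We claim that
$$e_j\le\frac{(m-2)\gamma}{1+(m-2)v}. \tag{9}$$
This is clear if $h=0$. Otherwise, with $\sigma$ as in (H2), put
$$y=h\,E[\sigma;\,Y=0],\qquad w=(1-h)\,E[1-\sigma;\,\sigma>0,\,Y=1].$$
Undercutting $h$ is unprofitable, so $h\,E[1-\sigma;\,\sigma>0,\,Y=0]\le w$. On $\{Y=0\}$ we have $D<N$, and hence $\sigma\le(m-1)(1-\sigma)$. It follows that $y\le(m-1)w$.

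On $\{\sigma>0\}$ we have $1-\sigma\le(m-1)\sigma$. Thus (7) gives
$$e_j\le y-\frac{w}{m-1}\le\frac{m(m-2)}{(m-1)^2}\,y. \tag{10}$$
Also, by (H2),
$$y\le h(1-v)\frac{m-1}{m},\qquad y\le(m-1)w\le(1-h)v\frac{(m-1)^2}{m}.$$
Multiply the first bound by $(m-1)v$, multiply the second by $1-v$, and add. The result is
$$(1+(m-2)v)\,y\le\gamma\,\frac{(m-1)^2}{m}.$$
Together with (10), this proves (9).

By (8) and (9), each of the $N-m$ sellers without an atom at $h$ has excess at most $(m-1)\gamma/(1+(m-2)v)$. This gives the first bound in (6), and also
$$\sum_je_j\le\frac{(N(m-1)-m)\,\gamma}{1+(m-2)v}.$$
It remains to check that
$$\frac{N(m-1)-m}{1+(m-2)v}\le\frac{N(N-2)}{1+(N-2)v}.$$
After clearing denominators the inequality is affine in $v$, so the endpoints suffice. At $v=0$ it follows from $m\le N$. At $v=1$ it reads $N-\frac m{m-1}\le N-\frac N{N-1}$, which also holds.

*Step 3: the case $m\le1$.* By (H1), some seller $j$ has $e_j=0$. By (8), every other seller has excess at most $\gamma$, which gives the first bound in (6). For $N\ge3$,
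$$\frac{N(N-2)}{1+(N-2)v}\ge N-1-\frac1{N-1}\ge N-\frac32 .$$
So it suffices to improve the bound $\sum_k e_k\le(N-1)\gamma$ by $\gamma/2$.

Now let $\ell$ be the lowest point of all the supports, and let $r$ sellers have an atom there. A price $p$ that is surely first has excess $p-v$. Since $e_j=0$, we get $\ell\le v$.

If $r\ge2$, each of these $r$ sellers sells at $\ell$ with probability at least $1/r$, whatever $D$ and $Y$ are. Her excess is at most
$$\ell(1-v)-(1-\ell)v/r\le\gamma-\gamma/r .$$
At least $r-1$ of them differ from $j$. The improvement is therefore at least $(r-1)\gamma/r\ge\gamma/2$.

If $r\le1$, we find a seller $k\ne j$ with $e_k\le0$, which is enough. If some $k\ne j$ has the atom at $\ell$, then $e_k=\ell-v\le0$.

Assume instead that no rival of $j$ has an atom at $\ell$. Some rival $k$ still has $\ell$ in her support. Otherwise $j$ would put mass strictly below all her rivals' supports, where her excess $p-v$ is strictly increasing. In particular $\ell<1$.

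Let $\theta\ge0$ be the mass of $j$ at $\ell$. Optimal prices of $k$ decreasing to $\ell$ give
$$e_k=(1-\theta)(\ell-v)+\theta\varphi,\qquad \varphi=\sum_{i=2}^Na_i(\ell-c_i).$$
Suppose $e_k>0$. Then $\theta>0$ and $\varphi>0$, and the atom of $j$ gives $\ell-v=e_j=0$. Let $j$ post $p$ slightly above $\ell$, and let $K$ count the rivals ahead of her. Her excess is at least
$$\Pr(K=1)\,\varphi-\Pr(K\ge2).$$
As $p\downarrow\ell$, each rival is ahead with probability tending to zero, and this probability is positive for $k$. By independence, $\Pr(K\ge2)=o(\Pr(K=1))$. So the excess is positive for $p$ near $\ell$, contradicting $e_j=0$. ∎

### A.6 Proof of Proposition 3.6

If $N\le2$ or $T=1$, both assertions follow from Propositions 3.1 and 3.4. Assume $N\ge3$ and $T\ge2$.

*Upper bound.* The case $T=2$ is Proposition 3.5. For $T\ge3$ we use induction, since every subgame is a market of the same kind. Apply Lemma 3.2 with
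$$b_0=c_0,\qquad b_1=\dots=b_{N-1}=0,\qquad d_i=R(N-i,T-1)\,c_i .$$
Each seller earns at most
$$\big[1+N(R(N,T-1)-1)\big]a_0c_0+\sum_{i=1}^{N-1}N\,R(N-i,T-1)\,a_ic_i+a_N .$$
The bracket equals $R(N,T)$. For $i\ge1$,
$$N\,R(N-i,T-1)\le N\big[1+(N-3)(N-1)^{T-3}\big]\le(N-2)N^{T-2}<R(N,T).$$
Hence the profit is at most $R(N,T)\sum_i a_ic_i=R(N,T)V$.

*Lower bound.* Fix a small $v>0$ and define demand as follows. In each of the first $T-2$ periods, if no buyer has yet come, demand is $0$ or $N-1$ with equal probabilities. After such a batch no further buyers come. If those periods are all empty, the last two follow (3).

Let $V_s$ and $e_s$ denote the option value and our constructed excess when $s$ periods remain and no buyer has come. For $s=2$, apply Lemma 3.3 with $p=\delta f(v)$. Here $c_1=\delta$ and $c_{N-1}=0$, so (2) holds with equality and
$$V_2=\delta v,\qquad e_2=\delta(f(v)-v).$$

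For $s\ge3$, apply the lemma with $e'=e_{s-1}$ and $p=N\delta e_{s-1}$. Again (2) holds with equality, and
$$V_s=\frac\delta2V_{s-1},\qquad e_s=\frac{N\delta}2e_{s-1}.$$
All these prices tend to zero with $v$, so they are admissible for small $v$. Finally,
$$\frac{V_T+e_T}{V_T}=1+N^{T-2}\Big(\frac{f(v)}v-1\Big)\longrightarrow R(N,T)\qquad\text{as }v\to0 . \qquad∎$$

### A.7 Proof of Proposition 3.7

Let $\eta>0$ be small. All limits are taken as $\eta\to0$ with $N,\delta,\varepsilon$ fixed. Put
$$T=\lceil\eta^{-1/2}\rceil,\qquad q_{N-1}=\eta,\qquad q_1=\eta^2,\qquad q_0=1-\eta-\eta^2 .$$
From states $0$ and $N-1$ the chain moves according to $q$. From state $1$ it does the same, except that probability $\varepsilon\eta$ is transferred from $0$ to $N-1$. Part 1 holds once $\eta\le q_0$.

*Step 1: benchmarks.* Let $L=(N-1)\eta\sum_{t=1}^T\delta^{t-1}$. In both markets
$$E[D_t]\le\eta^2+(N-1)\eta(1+\varepsilon\eta^2),$$
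so $M\le(1+o(1))L$. In both, the first buyers form a batch of size $N-1$ in period $t$ with probability $q_0^{t-1}\eta$. Since $q_0^T\to1$, we obtain $M=(1+o(1))L$.

Selling out requires two periods with positive demand. In any period, the conditional probability of positive demand is at most $3\eta$. Hence
$$V\le\sum_{t=1}^T\delta^{t-1}\,T(3\eta)^2=o(L).$$
Proposition 3.4 now gives part 2.

*Step 2: the option values are reversed.* In the Markov market, consider a history with no buyers so far and $s$ periods left. There $a_i=q_i$. We claim that $c_1\ge c_{N-1}$.

After demand $1$, the probability of not selling out within the next $k$ periods, for $1\le k\le T$, is at most
$$(1-(1+\varepsilon)\eta)(1-\eta)^{k-1}\le(1-\varepsilon\eta)(1-\eta)^k .$$
After demand $N-1$, the same probability equals
$$q_0^k\ge(1-2T\eta^2)(1-\eta)^k .$$
Since $2T\eta\le\varepsilon$ for small $\eta$, selling out is stochastically earlier after demand $1$. This proves the claim.

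We also have $c_1\le3T\eta=o(1)$, uniformly in $s$. For $s=2$, direct calculation gives $c_1-c_{N-1}=\delta\eta(\varepsilon-\eta)$.

*Step 3: the equilibrium.* With sums over $i\in\{1,N-1\}$, define
$$A=\sum q_i\Big(1-\frac iN\Big),\qquad A'=\sum q_i\frac iN,\qquad \hat c_s=\frac1A\sum q_i\Big(1-\frac iN\Big)c_i ,$$
where the $c_i$ are taken with $s$ periods left. By Step 2,
$$u_s:=\sum q_i\frac iN(\hat c_s-c_i)=\frac{(N-2)\eta^2}{1+(N-1)\eta}\,(c_1-c_{N-1})\ge0 ,$$
and $u_2\ge\eta^4$ for small $\eta$. Starting from $e_0=0$, set
$$p_s=\min\Big\{1,\ \hat c_s+\frac{\delta q_0e_{s-1}}A\Big\},\qquad e_s=\delta q_0e_{s-1}+u_s+A'(p_s-\hat c_s).$$
The second formula is (1). Inductively $p_s\ge\hat c_s$ and $e_s\ge u_s\ge0$, and the choice of $p_s$ ensures (2). Repeated use of Lemma 3.3 therefore gives a symmetric equilibrium. In it, all sellers post $p_s$ until the first sale or deviation.

*Step 4: the price reaches $1$.* Put $\kappa=\delta q_0(A+A')/A$. Then $\kappa\to N\delta>1$.

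If $p_s<1$, the recursion gives $e_s\ge\kappa e_{s-1}$.

If $p_s=1$, then $\delta q_0e_{s-1}\ge A(1-\hat c_s)$, and so $e_s\ge(A+A')(1-\hat c_s)$. For small $\eta$ this yields
$$\delta q_0e_s/A\ge\kappa(1-\hat c_s)\ge1,$$
and hence $p_{s+1}=1$ whenever $s<T$.

Now $e_2\ge\eta^4$, while no excess exceeds $1$. Thus there is $s_0=O(\log(1/\eta))=o(T)$ such that $p_s=1$ for all $s_0\le s\le T$. Total profit is at least
$$(N-1)\eta\sum_{t=1}^{T-s_0}(\delta q_0)^{t-1}\ge q_0^T\Big(1-\frac{s_0}T\Big)L=(1-o(1))M .$$
This proves part 3. ∎

## 5 Numerical Results

The two-period example can be checked by hand. Take ten sellers and $\delta=1$. With probability $1/4$, one buyer comes today and nine come tomorrow. Otherwise nine come today and none tomorrow. The option value is $1/4$.

If every seller posts $3/4$ today, each earns
$$\frac14\Big(\frac1{10}\cdot\frac34+\frac9{10}\Big)+\frac34\cdot\frac9{10}\cdot\frac34=\frac34 .$$
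A lower price sells for certain and earns less than $3/4$. A higher price earns $1/4$. By Proposition 3.5, no two-period market with ten sellers has a larger average excess.

The table lists the worst-case ratio $R(N,T)$ of equilibrium profit to option value. Under independent demand every entry would be $1$.

| | $T=1$ | $T=2$ | $T=3$ | $T=4$ | $T=5$ |
|---|---|---|---|---|---|
| $N=2$ | 1 | 1 | 1 | 1 | 1 |
| $N=3$ | 1 | 2 | 4 | 10 | 28 |
| $N=5$ | 1 | 4 | 16 | 76 | 376 |
| $N=10$ | 1 | 9 | 81 | 801 | 8001 |

## 6 Conclusions

For any exogenous, publicly observed demand process, the option value is the lowest equilibrium profit of a unit seller. It is the only equilibrium profit in duopoly, in a single period, and under monotone option values. With $N\ge3$ and $T\ge2$, the best general upper bound is $1+(N-2)N^{T-2}$ times the option value. A finite deadline therefore does not by itself force competitive profits.

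Our extremal demand processes are designed for the purpose, and we do not claim that they are typical. We found the full set of attainable pairs of option value and average profit only for two undiscounted periods. Describing this set for longer horizons remains open.

## References

[1] A. Atakan and M. Ekmekci. Auctions, actions, and the failure of information aggregation. *American Economic Review* 104, 2014.

[2] M. Baye, D. Kovenock and C. de Vries. It takes two to tango: equilibria in a model of sales. *Games and Economic Behavior* 4, 1992.

[3] J.-P. Benoit and V. Krishna. Finitely repeated games. *Econometrica* 53, 1985.

[4] K. G. Dastidar. On the existence of pure strategy Bertrand equilibrium. *Economic Theory* 5, 1995.

[5] R. Deneckere and J. Peck. Dynamic competition with random demand and costless search: a theory of price posting. *Econometrica* 80, 2012.

[6] N. Fadavi. Subgame perfect Nash equilibrium for dynamic pricing competition with finite planning horizon. arXiv:2208.02842, 2022.

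[7] M. Dudey. Dynamic Edgeworth–Bertrand competition. *Quarterly Journal of Economics* 107, 1992.

[8] S. Karlin. *Total Positivity*. Stanford University Press, 1968.

[9] S. Lauermann and A. Speit. Bidding in common-value auctions with an unknown number of competitors. *Econometrica* 91, 2023.

[10] V. Martínez-de-Albéniz and K. Talluri. Dynamic price competition with fixed capacities. *Management Science* 57, 2011.

[11] R. Myerson. Optimal auction design. *Mathematics of Operations Research* 6, 1981.

[12] C.-J. Sun. Dynamic price dispersion in Bertrand–Edgeworth competition. *International Journal of Game Theory* 46, 2017.
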